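# A Short Proof of the Laplace Transform Formula for Expected Logarithms and Its Use for Central Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Habib Zadeh and Hosseini expressed the difference between the expected logarithms of two positive random variables with densities as an integral of their Laplace transforms. They assumed that this integral exists and that two boundary terms vanish. We prove their theorem under the same assumptions, using one rescaling, one application of Fubini's theorem and one integration by parts. The proof needs neither Frullani's integral nor a moment condition. It also covers the case where the expectations cannot be subtracted and their difference must be written as a single improper integral. When both logarithms are integrable, the assumptions hold automatically. For positive definite matrices, we add short derivations of the same authors' bounds for central quadratic forms and of their Kullback–Leibler divergence formulas.

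**Keywords:** expected logarithm; Laplace transform; central quadratic form; Kullback–Leibler divergence

## 1. Introduction

Entropies, Kullback–Leibler (KL) divergences and channel capacities often contain the expected logarithm of a variable whose Laplace transform is simple and whose density is not [1,2]. A central quadratic form (CQF) in normal variables is a typical example. Habib Zadeh and Hosseini [1] treated it through a general formula, their Theorem 1, which is the subject of this paper.

We know of two earlier routes to that formula. The proof in [1] applies two operational rules of the Laplace transform, lets the transform variable tend to zero inside an integral not assumed to converge absolutely, and integrates by parts. Three lemmas and two appendices then verify the hypotheses for a CQF.

The shorter route first establishes Frullani's integral $\log x=\int_0^\infty(e^{-\sigma}-e^{-\sigma x})\,d\sigma/\sigma$ and then takes expectations. Merhav and Sason [2] develop this method and point to its earlier use in physics. Vila, Nakano and Castro [3, Theorem 5.2] justify the interchange of integrals when $\mathbb E|\log X|<\infty$. That condition is not among the hypotheses of [1], and this interchange cannot be justified in every case those hypotheses allow (Remark 2).

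Our proof compares the Laplace transform at $\sigma$ with the distribution function at $1/\sigma$. Their difference has the same integral against $d\sigma/\sigma$ for every positive random variable. This constant cancels when two variables are compared, so no special integral has to be evaluated and no tail has to be estimated.

The ingredients are classical. The comparison at reciprocal points is the device in Tauber's theorem [4], and the scale invariance of $d\sigma/\sigma$ also underlies the Cauchy–Frullani integral [5]. The final integration by parts is the one in [1]. We are not aware of an earlier proof that combines them in this way.

### 1.1. Contributions

- We prove [1, Theorem 1] under its original hypotheses, with one interchange of integrals whose justification does not depend on the distributions.
- For integrable logarithms, we show that those hypotheses are automatic, which makes Lemmas 1–3 and Appendices A and B of [1] unnecessary. In this case the proof has a still shorter probabilistic form (Remark 1).
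- We give brief proofs of Theorems 2–4 of [1], using Jensen's inequality and standard stochastic representations.

The formulas themselves are due to [1]. We do not revisit its series method or its experiments.

### 1.2. Outline

Section 2 proves the main theorem and applies it to CQFs. Section 3 derives the entropies and KL-divergences, and Section 4 concludes.

## 2. Expected Logarithms from Laplace Transforms

As usual, $\int_0^\infty$ denotes the limit of $\int_a^b$ as $a\to0^+$ and $b\to\infty$ independently. The convergence may be conditional.

**Theorem 1.** *Let $X$ and $Y$ be positive random variables with densities $f,g$, distribution functions $F,G$, and Laplace transforms $\mathcal F(\sigma)=\mathbb E[e^{-\sigma X}]$, $\mathcal G(\sigma)=\mathbb E[e^{-\sigma Y}]$. Assume that*

*(A) $\log(x)\,(G(x)-F(x))\to0$ as $x\to0^+$ and as $x\to\infty$;*

*(B) the integral on the right of (1) converges.*

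*Then*

$$
\int_0^\infty\log(x)\,(f(x)-g(x))\,dx=\int_0^\infty\frac{\mathcal G(\sigma)-\mathcal F(\sigma)}{\sigma}\,d\sigma. \tag{1}
$$

*The left side equals $\mathbb E[\log X]-\mathbb E[\log Y]$ whenever this difference is defined in the extended reals. If $\log X$ and $\log Y$ are integrable, then (A) and (B) hold automatically.*

**Proof.** Let $h(u)=e^{-u}-\mathbf 1_{\{u\le1\}}$, so that $\mathbb E[h(\sigma X)]=\mathcal F(\sigma)-F(1/\sigma)$. The function $h(u)/u$ is integrable on $(0,\infty)$, since it is bounded near $0$ and decays exponentially. Substituting $u=\sigma X$ shows that $\int_0^\infty|h(\sigma X)|\,d\sigma/\sigma$ is a finite constant. Fubini's theorem therefore gives the absolutely convergent integral

$$
\int_0^\infty\frac{\mathcal F(\sigma)-F(1/\sigma)}{\sigma}\,d\sigma
=\mathbb E\int_0^\infty\frac{h(\sigma X)}{\sigma}\,d\sigma
=\int_0^\infty\frac{h(u)}{u}\,du. \tag{2}
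$$

The right side does not depend on $X$. Subtract (2) from the same identity for $Y$, put $x=1/\sigma$, and integrate by parts. As $a\to0^+$ and $b\to\infty$,

$$
\begin{aligned}
\int_{1/b}^{1/a}\frac{\mathcal G(\sigma)-\mathcal F(\sigma)}{\sigma}\,d\sigma
&=\int_a^b\frac{G(x)-F(x)}{x}\,dx+o(1)\\
&=\Big[\log(x)\,(G(x)-F(x))\Big]_a^b+\int_a^b\log(x)\,(f(x)-g(x))\,dx+o(1).
\end{aligned}
$$

By (A), the bracket tends to zero. Hence each side of (1) converges if the other does, and they are equal. This proves (1).

Monotone convergence on $(0,1)$ and on $(1,\infty)$ identifies the left side with $\mathbb E[\log X]-\mathbb E[\log Y]$ when that difference is defined.

Finally, suppose both logarithms are integrable. Then

$$
|\log x|\,F(x)\le\mathbb E\big[|\log X|\,\mathbf 1_{\{X\le x\}}\big]\to0\quad(x\to0^+),
$$

$$
\log(x)\,(1-F(x))\le\mathbb E\big[|\log X|\,\mathbf 1_{\{X>x\}}\big]\to0\quad(x\to\infty),
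$$

and likewise for $Y$. This gives (A). The left side of (1) converges, so (B) follows. □

The constant in (2) is minus Euler's constant, although its value plays no role. The next two remarks compare the argument with the Frullani route and are not needed later.

**Remark 1.** For integrable logarithms, the argument can be phrased without computation. The standard tail formula [3, Corollary 5.1] gives

$$
\mathbb E[\log X]-\mathbb E[\log Y]=\int_0^\infty\frac{G(x)-F(x)}{x}\,dx .
$$

Divide both variables by an independent standard exponential variable $T$. Since $\log T$ is integrable, the left side is unchanged. Since $\mathbb P(X/T\le x)=\mathbb E[e^{-X/x}]=\mathcal F(1/x)$, the right side becomes that of (1).

Reading a Laplace transform as such a probability is a classical device; see [6, Theorem 3.4] for a recent statement.

**Remark 2.** Hypotheses (A) and (B) do allow conditional convergence. Let $\mathbb P(\log Y>t)=t^{-1/2}$ for $t\ge1$, and set

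$$
\mathbb P(\log X>t)=\mathbb P(\log Y>t)+D(t),\qquad D(t)=\frac{\sin(\log t)}{t\log t}\ \text{ for } t\ge e^\pi,
$$

with $D(t)=0$ for $t<e^\pi$. This defines a law with a density, because $D$ is continuous, tends to zero, and satisfies $|D'(t)|\le t^{-2}\le\frac12t^{-3/2}$ for $t>e^\pi$.

Since $G(e^t)-F(e^t)=D(t)$, condition (A) holds, and

$$
\int_0^\infty\frac{G(x)-F(x)}{x}\,dx=\int_\pi^\infty\frac{\sin u}{u}\,du .
$$

By (2), the integral in (B) also converges, but not absolutely. Thus Fubini's theorem does not apply to $(e^{-\sigma Y}-e^{-\sigma X})/\sigma$ under any joint law of $X$ and $Y$. Both expected logarithms are $+\infty$ here, yet (1) holds.

### 2.1. The Integral Formula for a CQF

Let $N_1,\dots,N_d$ be independent standard normal variables, and let

$$
U=\sum_{i=1}^d\lambda_iN_i^2,
$$

where the $\lambda_i$ are nonnegative and not all zero. We write $\Psi$ for the digamma function.

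**Corollary 1** ([1, Equation (13)]). *For all $k,\theta>0$,*

$$
\mathbb E[\log U]=\Psi(k)+\log\theta+\int_0^\infty\frac{(1+\theta\sigma)^{-k}-\prod_{i=1}^d(1+2\lambda_i\sigma)^{-1/2}}{\sigma}\,d\sigma. \tag{3}
$$

**Proof.** If $\lambda_j>0$, then $\log(\lambda_jN_j^2)\le\log U\le U$, so $\log U$ is integrable. By independence, the product in (3) is the Laplace transform of $U$. A gamma variable $Y$ with shape $k$ and scale $\theta$ has Laplace transform $(1+\theta\sigma)^{-k}$ and an integrable logarithm with mean $\Psi(k)+\log\theta$. Apply Theorem 1 to $U$ and $Y$. □

### 2.2. Bounds for the Fast Methods

The fast methods of [1] rest on the following bounds. As in [1], we prove them by fixing the sign of the integrand in (3).

**Theorem 2.** *If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of a positive definite matrix $\Sigma$, then*

$$
\Psi\!\left(\frac{\operatorname{tr}(\Sigma)^2}{2\operatorname{tr}(\Sigma^2)}\right)+\log\frac{2\operatorname{tr}(\Sigma^2)}{\operatorname{tr}(\Sigma)}
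\le\mathbb E[\log U]\le
\Psi\!\left(\frac d2\right)+\log\frac{2\operatorname{tr}(\Sigma)}{d}.
$$

**Proof.** Put $\tau=\operatorname{tr}(\Sigma)$ and $m=\operatorname{tr}(\Sigma^2)/\tau$. For every $\sigma>0$,

$$
\frac\tau m\log(1+2\sigma m)\le\sum_{i=1}^d\log(1+2\sigma\lambda_i)\le d\log\!\left(1+\frac{2\sigma\tau}{d}\right).
$$

The right inequality is concavity of the logarithm. The left one is Jensen's inequality, with weights $\lambda_i/\tau$, for the convex function

$$
\lambda\mapsto\frac{\log(1+2\sigma\lambda)}{\lambda}=\int_0^{2\sigma}\frac{ds}{1+s\lambda}.
$$

Hence the integrand in (3) is nonnegative for $(k,\theta)=(\tau/(2m),\,2m)$ and nonpositive for $(k,\theta)=(d/2,\,2\tau/d)$. □

## 3. KL-Divergence within Two Elliptical Families

We now evaluate the log-densities of the two families in [1] directly at a random point. This avoids the densities of quadratic forms and the double integrals used there for the elliptical gamma family.

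### 3.1. Background

Let $N=(N_1,\dots,N_d)^\top$ and $W=N/\|N\|$, which is uniform on the unit sphere. For a positive definite matrix $A$ with eigenvalues $\alpha_1,\dots,\alpha_d$, define

$$
L(A)=\mathbb E\Big[\log\sum_{i=1}^d\alpha_iN_i^2\Big]-\Psi(d/2)-\log2,
$$

which can be computed from (3). Since $W^\top AW=N^\top AN/\|N\|^2$, we have $\mathbb E[\log(W^\top AW)]=L(A)$. By symmetry, $\mathbb E[W^\top AW]=\operatorname{tr}(A)/d$.

Fix positive definite matrices $\Sigma_1,\Sigma_2$ and put

$$
B=\Sigma_2^{-1/2}\Sigma_1^{1/2},\qquad \Sigma=BB^\top=\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2},\qquad\Lambda=W^\top B^\top BW.
$$

Then $|\Sigma|=|\Sigma_1|/|\Sigma_2|$. Since $B^\top B$ and $\Sigma$ have the same eigenvalues,

$$
\mathbb E[\Lambda]=\operatorname{tr}(\Sigma)/d,\qquad\mathbb E[\log\Lambda]=L(\Sigma). \tag{4}
$$

Write $C=\Gamma(d/2)\pi^{-d/2}$. We use two standard representations [7,8].

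For $a,b>0$, the *zero-mean elliptical gamma* distribution $\mathcal{ZEG}(A,a,b)$ is the law of $\sqrt V A^{1/2}W$, where $V$ is gamma with shape $a$ and scale $b$, independent of $W$. Its density is

$$
\frac{C}{\Gamma(a)b^a|A|^{1/2}}\,(y^\top A^{-1}y)^{a-d/2}\exp\!\big(-y^\top A^{-1}y/b\big).
$$

The *angular central Gaussian* distribution $\mathcal{ACG}(A)$ is the law of $A^{1/2}W/\|A^{1/2}W\|$. Its density with respect to surface measure is

$$
\frac{C}{2|A|^{1/2}}\,(y^\top A^{-1}y)^{-d/2}.
$$

Below, $p$ and $q$ are the densities of $P$ and $Q$, and $H$ denotes entropy.

### 3.2. ZEG Distributions

**Theorem 3.** *For $P=\mathcal{ZEG}(\Sigma_1,a_p,b_p)$ and $Q=\mathcal{ZEG}(\Sigma_2,a_q,b_q)$,*

$$
H(P)=\tfrac12\log|\Sigma_1|-\log\frac{C}{\Gamma(a_p)b_p^{a_p}}-\big(a_p-\tfrac d2\big)\big(\Psi(a_p)+\log b_p\big)+a_p,
$$

$$
\begin{aligned}
\mathrm{KL}(P\|Q)={}&-\tfrac12\log|\Sigma|+\log\frac{\Gamma(a_q)b_q^{a_q}}{\Gamma(a_p)b_p^{a_q}}+(a_p-a_q)\Psi(a_p)-a_p\\
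&+\frac{a_pb_p}{d\,b_q}\operatorname{tr}(\Sigma)+\big(\tfrac d2-a_q\big)L(\Sigma).
\end{aligned}
$$

**Proof.** For $Z=\sqrt V\,\Sigma_1^{1/2}W\sim P$, we have $Z^\top\Sigma_2^{-1}Z=V\Lambda$, with $V$ and $\Lambda$ independent. By (4),

$$
\begin{aligned}
-\mathbb E[\log q(Z)]={}&\tfrac12\log|\Sigma_2|-\log\frac{C}{\Gamma(a_q)b_q^{a_q}}+\frac{a_pb_p}{d\,b_q}\operatorname{tr}(\Sigma)\\
&-\big(a_q-\tfrac d2\big)\big(\Psi(a_p)+\log b_p+L(\Sigma)\big).
\end{aligned}
$$

Taking $Q=P$, so that $\Sigma=I$ and $L(\Sigma)=0$, gives $H(P)$. Subtracting $H(P)$ from the general expression gives the divergence. □

### 3.3. ACG Distributions

**Theorem 4.** *For $P=\mathcal{ACG}(\Sigma_1)$ and $Q=\mathcal{ACG}(\Sigma_2)$,*

$$
H(P)=\log\frac{2|\Sigma_1|^{1/2}}{C}-\tfrac d2L(\Sigma_1),\qquad
\mathrm{KL}(P\|Q)=-\tfrac12\log|\Sigma|+\tfrac d2L(\Sigma).
$$

**Proof.** Put $\rho=W^\top\Sigma_1W$ and $Z=\Sigma_1^{1/2}W/\sqrt\rho\sim P$. Then $Z^\top\Sigma_1^{-1}Z=1/\rho$ and $Z^\top\Sigma_2^{-1}Z=\Lambda/\rho$, so

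$$
p(Z)=\frac{C\rho^{d/2}}{2|\Sigma_1|^{1/2}},\qquad\frac{p(Z)}{q(Z)}=\frac{\Lambda^{d/2}}{|\Sigma|^{1/2}}.
$$

Take expected logarithms, using $\mathbb E[\log\rho]=L(\Sigma_1)$ and (4). □

## 4. Conclusions

The formula of Habib Zadeh and Hosseini follows from identity (2), which holds for every positive random variable, and an integration by parts. Their boundary hypotheses serve only to remove the boundary term. For a nonzero CQF with nonnegative weights compared with a gamma variable, all the hypotheses follow from integrability of the logarithms.
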